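\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^\top}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Valid parameter space of a bivariate Gaussian Markov random field with spatially varying parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian Markov random field (GMRF) is well defined only if its precision matrix is positive-definite. For an asymmetric bivariate model used in climate statistics, Molinaro and Furrer described the valid parameters asymptotically in closed form and proposed to let them vary over space. In this paper, we ask which parameter values can be combined in one field. We call a set of values valid if every arrangement of them on every rectangular lattice gives a positive-definite matrix. We characterize these sets and, for a fixed within-location parameter, find the one of largest volume. It covers the fraction $15\pi/(15\pi+64)$ of the values that are valid individually. Our main result is that the valid pairs of bivariate parameters have no closed-form description, that validity of a finite set of bivariate parameters is coNP-hard to decide, and that validity is undecidable for six parameter values of a five-variate field or two values of a 30-variate field. Finally, if individually valid parameters change by at most $\delta$ between neighbors, we show that the smallest eigenvalue is, in the worst case, negative and of exact order $\delta^{2/3}$.
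\end{abstract}

\section{Introduction}
Lattice data with several variables per site, such as the temperature and precipitation fields of a regional climate model, are commonly described by a latent GMRF \cite{RH}. Such a field is specified locally, through the conditional distribution at each site given its neighbors. The specification defines a proper distribution only if the resulting precision matrix is positive-definite. One has to know when this happens before choosing a prior or maximizing a likelihood.

For multivariate fields with asymmetric cross-dependence, the literature relies mostly on sufficient conditions, such as diagonal dominance or bounds on singular values (see, e.g., \cite{GT,MacNab}). Molinaro and Furrer \cite{MF} went further for the bivariate model of Sain, Furrer, and Cressie \cite{SFC}, whose parameter is
\[
\theta=(\phi,\rho_{11},\rho_{12},\rho_{21},\rho_{22})\T .
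\]
They proved that the smallest eigenvalue of the precision matrix is asymptotically that of the same model on a torus, which is known in closed form. In their outlook, they propose to use this knowledge to make $\theta$ depend on latitude and longitude, and they note that the dependence has to preserve positive-definiteness.

In this paper, we ask what that requirement amounts to. Suppose that $\theta$ takes one value over land and another over the sea, or that it is a function of covariates or of a latent process. The modeler then chooses the set $K$ of values, but not their arrangement. Let $Q_{n_1,n_2}(\vartheta)$ be the precision matrix induced by a map $\vartheta$ from the $n_1\times n_2$ lattice to the parameters. We call $K$ \emph{valid} if
\[
Q_{n_1,n_2}(\vartheta)\succ0\quad\text{for all $n_1,n_2$ and all maps $\vartheta$ with values in $K$.}
\]
Our goal is to describe the valid sets, and in particular the spaces
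\begin{equation}\label{space}
\Theta^{(r)}=\big\{(\theta_1,\dots,\theta_r)\mid\{\theta_1,\dots,\theta_r\}\text{ is valid}\big\}.
\end{equation}
The space $\Theta^{(1)}$ is the intersection over all grid sizes of the valid parameter spaces of \cite{MF}. The definition also captures the behavior of random maps. If the values are drawn independently from a finite set $K$, with fixed positive probabilities, then every finite pattern occurs almost surely. An invalid $K$ therefore fails almost surely on all large lattices.

The paper is organized as follows. In Section~\ref{model}, we characterize the valid sets and find the largest one. In Section~\ref{main}, we prove our main result: although $\Theta^{(1)}$ is elementary, $\Theta^{(2)}$ has no closed form, and membership in the spaces \eqref{space} is coNP-hard for two variables and undecidable for five. We also compare this with earlier work on random operators and switched systems. In Section~\ref{rates}, we determine the exact rates at which a finite grid and slow variation of the parameters affect positive-definiteness. Section~\ref{outlook} contains consequences for modeling and open questions.

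\section{The Model and Preliminary Results}\label{model}
We use the $p$-variate model of \cite{SFC}. A \emph{parameter} is a pair $\theta=(A,B)$ of real $p\times p$ matrices, where $A$ is symmetric positive-definite with unit diagonal. For $p=2$,
\[
A=\begin{pmatrix}1&\phi\\ \phi&1\end{pmatrix},\qquad
B=\begin{pmatrix}\rho_{11}&\rho_{12}\\ \rho_{21}&\rho_{22}\end{pmatrix}.
\]
For sites $s,t\in\{1,\dots,n_1\}\times\{1,\dots,n_2\}$, write $s\to t$ if $t-s$ is $(1,0)$ or $(0,1)$. A map $\vartheta\colon s\mapsto(A_s,B_s)$ defines the symmetric matrix $Q_{n_1,n_2}(\vartheta)$ by
\begin{equation}\label{form}
x\T Q_{n_1,n_2}(\vartheta)\,x=D(x)+E(x),\qquad
D(x)=\sum_s x_s\T A_sx_s,\quad E(x)=2\sum_{s\to t}x_s\T B_sx_t,
\end{equation}
where $x_s\in\R^p$. For a constant map and $p=2$, this is the matrix of \cite{MF} with its rows and columns permuted. We omit the variance parameters, since they act by a diagonal congruence even when they vary. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $R_\alpha$ is the rotation of the plane by $\alpha$.

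We first reduce the problem to a transect. The function $V$ below is a storage function in the sense of Willems \cite{Willems}, a standard tool for switched systems \cite{HH}.

\begin{lemma}\label{char}
For a non-empty set $K$ of parameters, the following are equivalent.
\begin{enumerate}
\item $K$ is valid.
\item For all $k\ge1$, all $(A_i,B_i)\in K$, and all $x_i\in\R^p$,
\begin{equation}\label{transect}
\sum_{i=1}^k x_i\T A_ix_i-4\sum_{i=1}^{k-1}x_i\T B_ix_{i+1}\ge0 .
\end{equation}
\item There is a function $V$, the square of a seminorm on $\R^p$, such that
\begin{equation}\label{storage}
V(x)+4x\T By\le x\T Ax+V(y)\qquad\text{for all }(A,B)\in K,\ x,y\in\R^p .
\end{equation}
\end{enumerate}
They hold as soon as $Q_{n_1,n_2}(\vartheta)\succeq0$ for all lattices and all maps into $K$. For such maps, they imply
\begin{equation}\label{strict}
|E(x)|\le\cos\Big(\frac{\pi}{2m+1}\Big)D(x),\qquad m=\min(n_1,n_2).
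\end{equation}
\end{lemma}

\begin{proof}
Assume that all the precision matrices are positive-semidefinite. On an $m\times m$ lattice with $m\ge k$, place the parameter $(A_i,B_i)$ and the vector $(-1)^ix_i$ on the antidiagonal $s_1+s_2=m+i$, for $i=1,\dots,k$. Elsewhere, use any element of $K$ and the zero vector. The $i$th of these antidiagonals has $m-i+1$ sites and is joined to the next by $2(m-i)$ edges. Dividing \eqref{form} by $m$ and letting $m\to\infty$ gives \eqref{transect}.

Assume the second statement and set
\begin{equation}\label{defV}
V(y)=\sup\Big\{\sum_{i=1}^k\big(4x_i\T B_ix_{i+1}-x_i\T A_ix_i\big)\ \Big|\ k\ge0,\ (A_i,B_i)\in K,\ x_i\in\R^p,\ x_{k+1}=y\Big\}.
\end{equation}
The choice $k=0$ gives $V\ge0$, and \eqref{transect} gives $V(y)\le y\T Ay$ for each $(A,B)\in K$. As a supremum of affine functions, $V$ is convex, and rescaling the $x_i$ shows that $V(cy)=c^2V(y)$. Hence $\sqrt V$ is a seminorm. Appending one step to a sequence that ends at $x$ gives \eqref{storage}.

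Assume the third statement. Replacing $y$ with $cy$ in \eqref{storage} gives a polynomial in $c$, of degree at most two, that is non-negative on $\R$. Thus $V(x)\le x\T Ax$ and
\begin{equation}\label{CS}
2|x\T By|\le\big(x\T Ax-V(x)\big)^{1/2}\,V(y)^{1/2}.
\end{equation}
Put $a_s=(x_s\T A_sx_s-V(x_s))^{1/2}$ and $b_s=V(x_s)^{1/2}$. Then $|E(x)|\le\sum_{s\to t}a_sb_t$ and $D(x)=\sum_s(a_s^2+b_s^2)$. Consider the graph whose vertices are the symbols $a_s$ and $b_s$, with $a_s$ joined to $b_t$ when $s\to t$. Each component is a path that zigzags between two consecutive antidiagonals, so it has at most $2m$ vertices. The largest eigenvalue of its adjacency matrix is therefore at most $2\cos(\pi/(2m+1))$. This proves \eqref{strict}, and hence validity.
\end{proof}

The last step treats each edge separately. For fixed $A$, the valid sets are therefore the same if the matrices $B$ are assigned to edges instead of sites.

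For a single parameter, \eqref{transect} describes the finite sections of a block-Toeplitz matrix with symbol $A-2(e^{\imath u}B+e^{-\imath u}B\T)$. They are all positive-semidefinite if and only if the symbol is. Consequently,
\begin{equation}\label{single}
\Theta^{(1)}=\big\{(A,B)\mid\nu(A^{-1/2}BA^{-1/2})\le\tfrac14\big\},
\end{equation}
where $\nu(B)=\max_u\lambda_{\max}\big((e^{\imath u}B+e^{-\imath u}B\T)/2\big)$ is the numerical radius. In this case, the supremum \eqref{defV} for fixed $k$ is a quadratic form that increases with $k$. So $V$ is quadratic, and \eqref{storage} is Ando's characterization of the numerical radius \cite{Ando}.

For $p=2$, write $B=aI+cR_{\pi/2}+S$, where $S$ is symmetric with eigenvalues $\pm b$ and $b\ge0$. Since $S$ and $R_{\pi/2}$ anticommute,
\begin{equation}\label{radius}
\nu(B)=\max_{0\le t\le1}\Big(|a|t+\sqrt{b^2t^2+c^2(1-t^2)}\Big),\qquad\text{while}\qquad\|B\|=\sqrt{a^2+c^2}+b .
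\end{equation}

\begin{example}
Let $\rho_{12}=\rho>0$ be the only non-zero component of $\theta$, and let $\rho_{21}=\rho$ be the only non-zero component of $\theta'$. By \eqref{single}, each is valid if and only if $\rho\le1/2$. Alternate the two parameters in \eqref{transect}, and let $x_i$ alternate between the coordinate vectors $e_1$ and $e_2$. The result is $k-4\rho(k-1)$, so the pair is invalid for $\rho>1/4$.
\end{example}

One must thus give up a part of $\Theta^{(1)}$. We now determine how much of it can be kept. For fixed $A$, we identify a set of parameters with the set of its matrices $B$.

\begin{theorem}\label{volume}
Fix $A$. The ball $K_A=\{B\mid\|A^{-1/2}BA^{-1/2}\|\le1/4\}$ is valid. Every measurable valid set $K\subset\R^{p\times p}$ satisfies $\vol K\le\vol K_A$, with equality only if $K\subset K_A$. For $p=2$,
\[
\frac{\vol K_A}{\vol\{B\mid(A,B)\in\Theta^{(1)}\}}=\frac{15\pi}{15\pi+64}\approx0.424 .
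\]
\end{theorem}

\begin{proof}
A congruence reduces the claims to $A=I$. The ball satisfies \eqref{storage} with $V(x)=|x|^2/2$.

Let $K$ be valid, and let $L$ be the closed convex hull of $K\cup(-K)$. It satisfies \eqref{storage} with the same $V$ as $K$, so it is valid, and it is bounded by \eqref{single}. Take $B,B'\in L$ and unit vectors $x,y$, and alternate them in \eqref{transect}. As $k\to\infty$, we get $x\T By+y\T B'x\le1/2$. Hence $(L+L\T)/2\subset K_I$, where $L\T$ is the set of transposes. The Brunn--Minkowski inequality \cite{Schneider} gives
\[
\vol K\le\vol L\le\vol\big((L+L\T)/2\big)\le\vol K_I .
\]
If equality holds throughout, the convex bodies $L$ and $L\T$ are translates of each other. Both are symmetric about the origin, so they coincide and $L\subset K_I$.

Let $p=2$. For fixed $a$ and $c$, both sets restrict $S$ to a disc. Their volumes are therefore proportional to the integral of the largest allowed $b^2$ over the region $a,c\ge0$, $a^2+c^2\le1$. For the ball, the integrand is $(1-\sqrt{a^2+c^2})^2$ and the integral is $\pi/24$. By \eqref{radius} with $z=1/t$, the condition $\nu(B)\le1$ reads
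\[
b^2\le\min_{z\ge1}\big((1-c^2)z^2-2az+a^2+c^2\big)=
\begin{cases}(1-a)^2,&a\le1-c^2,\\ c^2\big(1-a^2/(1-c^2)\big),&a>1-c^2.\end{cases}
\]
The two cases contribute $2/7$ and $\pi/24-34/315$. Their sum is $\pi/24+8/45$, which gives the ratio.
\end{proof}

The sufficiency of a singular value bound is well known (see \cite{GT,MacNab}). Theorem~\ref{volume} shows that this bound, conservative for a constant parameter, has optimal volume once $B$ may vary freely.

As a check, the same computation gives $\vol\Theta^{(1)}=\pi(15\pi+64)/5400$ in $\R^5$. The diagonally dominant region, $|\phi|+2|\rho_{12}|+2|\rho_{21}|+4\max(|\rho_{11}|,|\rho_{22}|)\le1$, has volume $1/120$. The quotient is $0.1289$, and the simulation on a $100\times100$ grid in \cite{MF} gave $0.1288$.

\section{The Main Result}\label{main}
We say that a subset of $\R^d$ has a \emph{closed form} if it is definable in the structure $\R_{\mathrm{an},\exp}$. This means that it is described by a finite formula built from real constants, arithmetic operations, inequalities, the exponential function, analytic functions restricted to compact boxes, logical connectives, and quantifiers over real variables. Radicals, logarithms, trigonometric functions of bounded angles, eigenvalues, and maxima over frequencies are all allowed, so \eqref{single} is a closed form. We use one fact, due to van den Dries and Miller \cite{DM}: a function on an interval whose graph has a closed form is analytic outside a finite set.

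\begin{theorem}\label{mainthm}
\begin{enumerate}
\item For $p=2$, the set $\Theta^{(2)}\subset\R^{10}$ is convex but has no closed form. In particular, it is not semialgebraic.
\item For $p=2$, it is coNP-hard to decide whether a given finite set of rational parameters is valid.
\item For $p=5$, no algorithm decides whether a given rational point belongs to $\Theta^{(6)}$. The same holds for $\Theta^{(2)}$ when $p=30$.
\end{enumerate}
The last two claims remain true if each given parameter has $A=I$ and belongs to $\Theta^{(1)}$.
\end{theorem}

Before the proof, we relate the theorem to the closest results that we know.

\begin{remark}
\begin{enumerate}
\item Hagger \cite[Theorem 16]{Hagger} proved that the numerical range of a scalar random tridiagonal operator is determined by its constant configurations, and thus by an explicit formula. He also gave a five-diagonal example in which a configuration of period three goes beyond the constant ones. Theorem~\ref{mainthm} shows that, for two blocks of size $2\times2$, no bound on the period suffices and no other closed formula exists. With Lemma~\ref{char}, it also shows that one cannot decide whether a block Jacobi operator, with off-diagonal blocks drawn independently from two rational matrices, is almost surely non-negative.
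\item For the joint spectral radius, Kozyakin \cite{Kozyakin} proved non-semialgebraicity, and Blondel and Tsitsiklis proved NP-hardness and undecidability \cite{TB,BT}. These results concern the growth of products of arbitrary matrices, and we know of no way to deduce Theorem~\ref{mainthm} from them. In our problem, the data enter a symmetric matrix linearly and the sets to be described are convex. The idea of combining a rotation with a rank-one matrix is taken from \cite{Kozyakin}.
\item Blondel, Jeandel, Koiran, and Portier \cite{BJKP} encoded Post's correspondence problem in rational orthogonal matrices, and Bell and Potapov \cite{BP} used quaternions for this purpose. We use this encoding, as well as the selection device described in \cite{BJKP} for passing to two matrices. It makes an \emph{equality} undecidable, whereas \cite{BJKP} shows that the corresponding strict inequalities are decidable. Invalidity is a strict inequality. The new step is Lemma~\ref{rankone}, whose exact criterion lets one additional variable turn the equality into a negative eigenvalue.
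\end{enumerate}
\end{remark}

In the constructions below, $A=I$ and we write $M=2B$. A set $\mathcal M$ of matrices is called \emph{admissible} if $\{(I,M/2)\mid M\in\mathcal M\}$ is valid. For a word $w=(M_1,\dots,M_{k-1})$, where $k\ge1$ and $k=1$ gives the empty word, define the symmetric matrix $J_w$ by
\[
x\T J_wx=\sum_{i=1}^k|x_i|^2-2\sum_{i=1}^{k-1}x_i\T M_ix_{i+1}.
\]
By Lemma~\ref{char}, $\mathcal M$ is admissible if and only if $J_w\succeq0$ for every word over $\mathcal M$. We always let $k-1$ denote the length of $w$.

\begin{lemma}\label{rankone}
Let $u,v\in\R^p$ and $\gamma>0$. Suppose that, for every word $w$ over $\mathcal M$, the matrix $J_w$ is positive-definite and the $p\times p$ blocks of $G=J_w^{-1}$ satisfy $v\T G_{11}v=u\T G_{kk}u$. Denote this number by $d_w$, and let $o_w=v\T G_{1k}u$. Then $\mathcal M\cup\{\gamma uv\T\}$ is admissible if and only if
\begin{equation}\label{criterion}
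d_w+|o_w|\le1/\gamma\qquad\text{for every word $w$ over $\mathcal M$.}
\end{equation}
If $w$ violates \eqref{criterion}, then sufficiently many copies of $w$, separated by $\gamma uv\T$, form a word whose matrix has a negative eigenvalue.
\end{lemma}

\begin{proof}
Let $P$ be the matrix with $P\T x=(v\T x_1,\,u\T x_k)\T$. The matrix $P\T GP$ has diagonal entries $d_w$ and off-diagonal entries $o_w$, so its largest eigenvalue is $\mu=d_w+|o_w|$. Hence $\gamma\mu\le1$ is equivalent to $J_w\succeq\gamma PP\T$.

Assume \eqref{criterion}, and cut an arbitrary word at the occurrences of $\gamma uv\T$. At each cut,
\[
2\gamma(u\T x_i)(v\T x_{i+1})\le\gamma(u\T x_i)^2+\gamma(v\T x_{i+1})^2 .
\]
The quadratic form is thus bounded below by a sum of forms of the matrices $J_w-\gamma PP\T$, one for each piece. It is therefore non-negative.

Conversely, let $\gamma\mu>1$ for some $w$. Choose $\sigma=\pm1$ with $\sigma o_w=|o_w|$, and set $z=GP(1,\sigma)\T$. Then $P\T z=\mu(1,\sigma)\T$ and $z\T J_wz=2\mu$. Join $r$ copies of $w$ by $\gamma uv\T$, and place $\sigma^jz$ on the $j$th copy. The quadratic form equals $2\mu r-2\gamma\mu^2(r-1)$, which is negative for large $r$.
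\end{proof}

The quantities in \eqref{criterion} are explicit for multiples of orthogonal matrices. Let $0<q\le1$ and $\beta(q)=q/(1+q^2)$. Let $T_k$ be the $k\times k$ tridiagonal matrix with diagonal entries $1$ and off-diagonal entries $-\beta(q)$. The recursion for its determinant gives $\det T_k=(1+q^2+\dots+q^{2k})/(1+q^2)^k$, so $T_k\succ0$. By Cramer's rule, the corner entries of its inverse are
\begin{equation}\label{green}
\begin{aligned}
h_k(q)&=(T_k^{-1})_{1k}=\frac{(1+q^2)\,q^{k-1}}{1+q^2+\dots+q^{2k}}\le q^{k-1},\\
g_k(q)&=(T_k^{-1})_{11}=(T_k^{-1})_{kk}=1+q^2-q^{k+1}h_k(q).
\end{aligned}
\end{equation}
If $M_i=\beta(q)O_i$ with $O_i$ orthogonal, the substitution $x_i=(O_1\cdots O_{i-1})\T y_i$ turns $J_w$ into $T_k\otimes I$. Hence $J_w\succ0$ and
\begin{equation}\label{gauge}
G_{11}=G_{kk}=g_k(q)I,\qquad G_{1k}=h_k(q)O_w,\qquad O_w=O_1\cdots O_{k-1}.
\end{equation}
For unit vectors $u$ and $v$, the criterion \eqref{criterion} becomes
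\begin{equation}\label{orth}
h_k(q)\big(|v\T O_wu|-q^{k+1}\big)\le1/\gamma-1-q^2\qquad\text{for every $w$.}
\end{equation}

\begin{example}\label{pair}
For $0<\alpha<\pi$ and $\rho>0$, consider the bivariate parameters
\[
\theta_\alpha=\tfrac15(0,\cos\alpha,-\sin\alpha,\sin\alpha,\cos\alpha)\T,\qquad\theta'_\rho=(0,0,\rho,0,0)\T .
\]
They correspond to the matrices $\beta(1/2)R_\alpha$ and $2\rho\,e_1e_2\T$. By \eqref{orth}, the pair is valid if and only if
\begin{equation}\label{boundary}
\rho\le\frac{2}{5+4F(\alpha)},\qquad F(\alpha)=\sup_{k\ge1}\,h_k(1/2)\Big(\big|\sin\big((k-1)\alpha\big)\big|-2^{-k-1}\Big).
\end{equation}
The $k$th term comes from the map that puts $\theta'_\rho$ on every $k$th antidiagonal. We will see that the maximizing period $k$ tends to infinity as $\alpha\to0$.
\end{example}

For the third claim, we need a known embedding of binary words into the unit quaternions. We include a short proof.

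\begin{lemma}\label{free}
The homomorphism $\chi$ on binary words defined by $\chi(0)=(3+4\mathbf i)/5$ and $\chi(1)=(3+4\mathbf j)/5$ is injective.
\end{lemma}

\begin{proof}
For a word $\xi$ of length $\ell$, the quaternion $5^\ell\chi(\xi)$ has integer coordinates. Represent such quaternions by $2\times2$ matrices modulo $5$ through
\[
\mathbf i\mapsto\begin{pmatrix}2&0\\0&-2\end{pmatrix},\qquad\mathbf j\mapsto\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Then $3+4\mathbf i\mapsto(1,0)\T(1,0)$ and $3+4\mathbf j\mapsto(3,1)\T(1,3)$. Each of the two rows has a non-zero product with each of the two columns. So the image of a non-empty word is non-zero, and its column space determines the first letter. If two words have the same value of $\chi$, they have the same length, since otherwise the image of the longer one would vanish. Their first letters then agree, and we cancel them and proceed by induction.
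\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
\emph{First claim.} For each arrangement of two labels, the precision matrix is affine in $(\theta_1,\theta_2)$. Hence $\Theta^{(2)}$ is convex. Suppose that it has a closed form. By \eqref{boundary}, so does the graph of $F$, and $F$ is analytic on some interval $(0,\alpha_0)$.

For $0<\alpha<\pi$, the sequence $\sin((k-1)\alpha)$ does not tend to zero, so $F(\alpha)>0$. The terms in \eqref{boundary} tend to zero uniformly in $\alpha$. Thus $F$ is continuous, and on a compact subinterval of $(0,\alpha_0)$ it is the maximum of finitely many of the analytic functions
\[
h_k(1/2)\big(\pm\sin((k-1)\alpha)-2^{-k-1}\big).
\]
It agrees with one of them at infinitely many points of that subinterval, and hence on all of $(0,\alpha_0)$. But each of these functions is negative near $0$, a contradiction.

\emph{Second claim.} We reduce from the NP-complete exact cover problem \cite{Karp}: given non-empty subsets $C_1,\dots,C_r$ of $\{1,\dots,\ell\}$, decide whether some of them form a partition of this set. Factor the first $\ell$ primes congruent to $1$ modulo $4$ as $\varpi_j\overline{\varpi}_j$ in the Gaussian integers. These primes are $O(\ell\log\ell)$, so this takes polynomial time. Let $N$ be their product, and let $\zeta_j=\varpi_j/\overline{\varpi}_j$.

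Identify $\R^2$ with the complex plane. Let $O_a$ be multiplication by $\prod_{j\in C_a}\zeta_j$, which is a rational rotation, and let $u=1$ and $v=\prod_j\zeta_j$. If the letters of a word $w$ cover the point $j$ exactly $m_j$ times, then
\[
\kappa_w:=v\T O_wu=\operatorname{Re}\prod_j\zeta_j^{\,m_j-1}.
\]
By unique factorization, $|\kappa_w|=1$ if and only if all $m_j$ equal $1$, that is, if and only if $w$ lists a partition. In that case, $k\le\ell+1$. Otherwise $|\kappa_w|\le1-N^{-k}$, because $N^k\kappa_w$ is an integer.

Set $q=1-N^{-\ell-1}/(\ell+2)$, so that $q^{\ell+2}\ge1-N^{-\ell-1}$ by Bernoulli's inequality. The numbers
\[
\psi_k=h_k(q)(1-q^{k+1})=\frac{(1-q^4)\,q^{k-1}}{1+q^{k+1}}
\]
are positive and strictly decreasing in $k$. Define $\gamma$ by $1/\gamma=1+q^2+\psi_{\ell+2}$. By \eqref{orth}, the set $\{\beta(q)O_1,\dots,\beta(q)O_r,\gamma uv\T\}$ is admissible if and only if
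\[
h_k(q)\big(|\kappa_w|-q^{k+1}\big)\le\psi_{\ell+2}\qquad\text{for every $w$.}
\]
For $k\ge\ell+2$, the left side is at most $\psi_k\le\psi_{\ell+2}$. For $k\le\ell+1$, it equals $\psi_k>\psi_{\ell+2}$ if $w$ lists a partition, and it is non-positive otherwise. So the set is admissible exactly when there is no exact cover. All the entries are rational and computable in polynomial time.

Each matrix is also admissible alone. The first $r$ have norm at most $1/2$. For the last one, apply Lemma~\ref{rankone} with $\mathcal M$ empty: only the empty word has to be tested, and it is not a partition.

\emph{Third claim, six parameters.} An instance of Post's correspondence problem consists of pairs of binary words $(\xi_a,\eta_a)$. A solution is a non-empty sequence $a_1,\dots,a_k$ with $\xi_{a_1}\cdots\xi_{a_k}=\eta_{a_1}\cdots\eta_{a_k}$. Neary \cite{Neary} proved that the existence of a solution is undecidable for five pairs. We may assume that $\xi_a\ne\eta_a$ for all $a$. By trying the five possible last indices, it is also undecidable whether there is a solution that ends with a given index $b$.

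Identify $\R^4$ with the quaternions, and define rational orthogonal matrices by
\[
O_0=I,\qquad O_az=\chi(\xi_a)\,z\,\chi(\eta_a)^{-1}\quad(a=1,\dots,5).
\]
Let $v=1$ and $u=O_bv$. For a word $w$ over $\{0,\dots,5\}$, put $\kappa_w=v\T O_wu$. By Lemma~\ref{free}, $\kappa_w=1$ if and only if deleting the zeros from $w$ and appending $b$ gives a solution. Let $N=5^L$, where $L$ is the largest total length of a pair. Then $N^k\kappa_w$ is an integer, so
\begin{equation}\label{gap}
\kappa_w=1\qquad\text{or}\qquad-1\le\kappa_w\le1-N^{-k}.
\end{equation}
We now add a fifth variable. Set $q=1/(2N)$ and $1/\gamma=2+q^2(1+q^2)$, and define
\[
M_a=\begin{pmatrix}\frac12O_a&0\\0&\beta(q)\end{pmatrix}\quad(a=0,\dots,5),\qquad
M_6=\gamma\begin{pmatrix}u\\q\end{pmatrix}\begin{pmatrix}v\\q\end{pmatrix}\T .
\]
Since $\beta(1)=1/2$, formulas \eqref{green} and \eqref{gauge} apply to each of the two diagonal blocks. The hypotheses of Lemma~\ref{rankone} hold, with
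\begin{align*}
d_w&=g_k(1)+q^2g_k(q)=\frac1\gamma-\frac{2}{k+1}-q^{k+3}h_k(q),\\
o_w&=\frac{2\kappa_w}{k+1}+q^2h_k(q).
\end{align*}
The criterion \eqref{criterion} is therefore
\begin{equation}\label{five}
\Big|\frac{2\kappa_w}{k+1}+q^2h_k(q)\Big|\le\frac{2}{k+1}+q^{k+3}h_k(q).
\end{equation}
If $\kappa_w=1$, it fails because $q^2>q^{k+3}$. If $\kappa_w\ne1$, we combine \eqref{gap} with
\[
0<q^2h_k(q)\le q^{k+1}\le\frac{2N^{-k}}{k+1}.
\]
The left side of \eqref{five} is then at most $2/(k+1)$, and the criterion holds. Hence $\{M_1,\dots,M_6\}$ is admissible if and only if no solution ends with $b$, and the same is true of $\{M_0,\dots,M_6\}$. Each matrix is admissible alone, as before, because $\xi_b\ne\eta_b$.

\emph{Third claim, two parameters.} Write vectors in $\R^{30}$ as $x=(x^1,\dots,x^6)$, with $x^j\in\R^5$ and indices modulo $6$. Define matrices $X$ and $Y$ by
\[
x\T Xy=\sum_{j=1}^6(x^j)\T M_0\,y^{j+1},\qquad x\T Yy=\sum_{j=1}^6(x^j)\T M_j\,y^j .
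\]
Given a word $W$ over $\{X,Y\}$ and a starting index $j\in\{1,\dots,6\}$, read $W$ from left to right. At a letter $X$, write down $M_0$ and advance $j$ cyclically. At a letter $Y$, write down $M_j$ and keep $j$. Up to a permutation, $J_W$ is the direct sum of the matrices of the six words obtained from the six starting indices. Thus $\{X,Y\}$ is admissible if no solution ends with $b$. The same decomposition shows that $X$ and $Y$ are each admissible alone.

Conversely, suppose that $w$ followed by $b$ is a solution. Start from $j=6$. For each letter of $w$ in turn, advance to its index with letters $X$ and then use $Y$. Finally, advance to $j=6$ and use $Y$. The resulting word $W$ writes down $w'$ followed by $M_6$, where $w'$ is $w$ with zeros inserted, and it returns to its starting index. The powers of $W$ therefore write down copies of $w'$ separated by $M_6$. As $\kappa_{w'}=1$, the last assertion of Lemma~\ref{rankone} shows that $\{X,Y\}$ is not admissible.
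\end{proof}

\begin{remark}
Testing all maps up to a fixed period, on a torus or through their symbols, is a semialgebraic condition. So is the existence of a quadratic $V$ in \eqref{storage}, and so is every linear matrix inequality with auxiliary variables. By the first claim, none of them describes $\Theta^{(2)}$. On the other hand, the third claim concerns exact membership, including points on the boundary. The next section shows that the boundary can be located to any prescribed accuracy.
\end{remark}

\section{Assessment of the Rates of Convergence}\label{rates}
We quantify two approximations: testing on a finite lattice, and testing a slowly varying map one site at a time. Both estimates use the standard IMS localization method (see, e.g., \cite{CFKS}).

Let $f(s)$ be proportional to $\sin(\pi s_1/(m+1))\sin(\pi s_2/(m+1))$ on $\{1,\dots,m\}^2$ and zero elsewhere, with $\sum_sf(s)^2=1$. For either coordinate vector $e$, we have $\sum_sf(s)f(s+e)=c_m$, where $c_m=\cos(\pi/(m+1))$. Given a vector $x$ on any lattice, put $x^{(r)}_s=f(s-r)x_s$ for $r\in\Z^2$. Each $x^{(r)}$ is supported in a rectangle with sides at most $m$, and
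\begin{equation}\label{IMS}
\sum_r|x^{(r)}|^2=|x|^2,\qquad\sum_rD(x^{(r)})=D(x),\qquad\sum_rE(x^{(r)})=c_mE(x).
\end{equation}

For a finite set $K$, let $\omega_{n_1,n_2}$ be the maximum of $|E(x)|/D(x)$ over $x\ne0$ and over all maps from the $n_1\times n_2$ lattice into $K$. Let $\omega$ be the supremum over all lattices. Changing the sign of $x$ on every second antidiagonal reverses the sign of $E$. Hence all maps on a given lattice yield positive-definite matrices if and only if $\omega_{n_1,n_2}<1$. By Lemma~\ref{char}, $K$ is valid if and only if $\omega\le1$.

\begin{theorem}\label{finite}
With $m=\min(n_1,n_2)$,
\[
\omega\cos\Big(\frac{\pi}{m+1}\Big)\le\omega_{n_1,n_2}\le\omega\cos\Big(\frac{\pi}{2m+1}\Big).
\]
\end{theorem}

\begin{proof}
On any lattice, $|E(x^{(r)})|\le\omega_{n_1,n_2}D(x^{(r)})$ for every $r$. Summing and using \eqref{IMS} gives the lower bound. For the upper bound, we may assume that $\omega>0$. After dividing each $B$ by $\omega$, all the precision matrices are positive-semidefinite, and \eqref{strict} applies.
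\end{proof}

On a square lattice with $n$ sites, the relative error is thus of exact order $1/n$, with constants that do not depend on $p$ or $K$. This is the order that \cite{MF} observed numerically for the smallest eigenvalue with a constant parameter. For rational data, $\omega_{n_1,n_2}$ is a maximum of finitely many generalized eigenvalues, so $\omega$ can be computed to any accuracy.

One may hope that individually valid parameters can be combined if they vary slowly. For $p=2$, consider all maps into $\Theta^{(1)}$, on all lattices, such that $\|A_s-A_t\|\le\delta$ and $\|B_s-B_t\|\le\delta$ whenever $s\to t$. Let $\epsilon(\delta)$ be the supremum of $-\lambda_{\min}(Q_{n_1,n_2}(\vartheta))$ over these maps.

\begin{theorem}\label{slow}
For $0<\delta\le1/2$,
\[
\sqrt{1+(2\delta)^{2/3}}-1\le\epsilon(\delta)\le40\,\delta^{2/3}.
\]
\end{theorem}

\begin{proof}
For the upper bound, take $m=\lceil\delta^{-1/3}\rceil\ge2$. On the rectangle supporting $x^{(r)}$, replace the map with its value at a central site. This changes each $A_s$ and $B_s$ by at most $m\delta$, and the constant map is valid. As each site has at most four neighbors, we get $D(x^{(r)})+E(x^{(r)})\ge-5m\delta|x^{(r)}|^2$. We sum over $r$ and use \eqref{IMS} and $D(x)\le2|x|^2$ to obtain
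\[
c_m\big(D(x)+E(x)\big)\ge-\big(5m\delta+2(1-c_m)\big)|x|^2 .
\]
The bound follows from $c_m\ge1/2$, $m\delta\le2\delta^{2/3}$, and $1-c_m\le5\delta^{2/3}$.

For the lower bound, choose $\alpha\in(0,\pi/2]$ with $\sigma:=\sin\alpha=(2\delta)^{1/3}$. On the antidiagonal $s_1+s_2=i$, take $A=I$ and
\[
B_i=\eta\,R_{i\alpha}(I+\sigma^2H)R_{-(i+1)\alpha}=\eta\big(R_{-\alpha}+\sigma^2HR_{-(2i+1)\alpha}\big),
\]
where $H=\operatorname{diag}(1,-1)$ and $\eta=1/(4\sqrt{1+\sigma^2})$. Then $\|B_{i+1}-B_i\|=2\eta\sigma^3\le\delta$. In \eqref{radius}, we have $a=\eta\cos\alpha$, $b=\eta\sigma^2$, and $|c|=\eta\sigma$. By the Cauchy--Schwarz inequality,
\[
\nu(B_i)=\eta\max_{0\le t\le1}\Big(t\cos\alpha+\sigma\sqrt{1-t^2\cos^2\alpha}\Big)\le\eta\sqrt{1+\sigma^2}=\tfrac14 .
\]
So every value of the map belongs to $\Theta^{(1)}$. Now let $x_s=(-1)^iR_{i\alpha}e_1$. On every edge, $x_s\T B_sx_t=-\eta(1+\sigma^2)$. An $m\times m$ lattice has $2m(m-1)$ edges, so
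\begin{equation}\label{helix}
\lambda_{\min}(Q_{m,m}(\vartheta))\le1-\Big(1-\frac1m\Big)\sqrt{1+\sigma^2}.
\end{equation}
Letting $m\to\infty$ completes the proof.
\end{proof}

The upper bound is a discrete form of the sharp G\aa rding inequality, where the exponent $2/3$ is known for Lipschitz coefficients \cite{Tataru}. The content of Theorem~\ref{slow} is that this bivariate nearest-neighbor model already incurs the full loss.

Suppose that $\theta$ is a function of latitude and longitude with values in $\Theta^{(1)}$ and a given Lipschitz constant, sampled on a square grid with $n$ sites. Then $\delta$ is of order $n^{-1/2}$. By Theorem~\ref{slow} and \eqref{helix}, the smallest eigenvalue in the worst case over such functions is negative and of order $n^{-1/3}$. This outweighs the margin of order $1/n$ provided by the finite grid.

\section{Discussion and Outlook}\label{outlook}
The closed-form description of \cite{MF} settles the validity of a constant parameter, but it cannot be applied site by site, and Theorem~\ref{mainthm} shows that it has no exact counterpart for two values. For fixed $A$, the difficulty is caused by the asymmetry $\rho_{12}\ne\rho_{21}$. A symmetric matrix has equal norm and numerical radius, so the ball of Theorem~\ref{volume} contains every symmetric $B$ that is valid alone.

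A single known map can always be checked by a Cholesky factorization. When the map is unknown, our results offer three options. The first is to keep $B$ in the ball $K_A$, which is the best choice in terms of volume. The second is to bound the variation between neighbors and keep the margin of Theorem~\ref{slow}.

The third option is to change the model. For $\theta\in\Theta^{(1)}$, the function \eqref{defV} is a quadratic form $V(x)=x\T Zx$. By \eqref{CS}, we can write $2B=(A-Z)^{1/2}CZ^{1/2}$ with $\|C\|\le1$, which is Ando's factorization. On the edge $s\to t$, replace $B_s$ with
\[
\tfrac12(A_s-Z_s)^{1/2}C_sZ_t^{1/2}.
\]
For a constant map, nothing changes. For every map into $\Theta^{(1)}$, the proof of \eqref{strict} applies with $x_s\T Z_sx_s$ in place of $V(x_s)$, and the precision matrix is positive-definite. The price is that each coupling now depends nonlinearly on the parameters at both ends of its edge.

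Two questions remain open. We do not know whether validity is decidable for $p=2$, $3$, or $4$. We also do not know the valid subset of $\R^5$ of largest volume when $\phi$ varies together with the other four parameters.

\end{document}
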